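# Conditional Hardness of Sparse Signal Separation in Mutually Incoherent Redundant Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether two real signals can be separated efficiently from their noiseless sum when the only assumption on their dictionaries is that sparse signals in one are nearly orthogonal to sparse signals in the other. Our negative results assume that the $r$-clique problem has no randomized fixed-parameter algorithm. In the synthesis setting, no polynomial-time algorithm improves, in the worst case, on assigning half of the observation to each constituent. This holds for $d^{\varepsilon}$-sparse signals in $\mathbb R^d$ and for dictionaries that are unions of two orthonormal bases and are, up to sparsity $d^{1-\varepsilon}$, as mutually incoherent as two random bases. With Parseval analysis operators, separation in the analysis setting is exact, and in the hybrid setting the best efficiently attainable worst-case error is proportional to the largest correlation between sparse signals. Under the same hypothesis, the D-RIP alone does not permit efficient synthesis recovery, and the sparsest representation in a union of two orthonormal bases cannot be approximated within a factor $d^{1-\varepsilon}$.

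## I. Introduction

We study the recovery of $\mathbf x_1,\mathbf x_2\in\mathbb R^d$ from $\mathbf y=\mathbf x_1+\mathbf x_2$ when each constituent is sparse with respect to its own redundant dictionary. There are three ways of making this precise [1], [2]:

- In the *synthesis* setting, $\mathbf x_\ell=\mathbf D_\ell\mathbf s_\ell$ with $\mathbf s_\ell$ sparse, for $\ell=1,2$.
- In the *analysis* setting, $\boldsymbol\Psi_\ell\mathbf x_\ell$ is sparse, for $\ell=1,2$, and one solves
$$
(\mathrm{PA})\qquad \text{minimize }\ \|\boldsymbol\Psi_1\tilde{\mathbf x}_1\|_1+\|\boldsymbol\Psi_2\tilde{\mathbf x}_2\|_1\quad\text{subject to }\ \tilde{\mathbf x}_1+\tilde{\mathbf x}_2=\mathbf y .
$$
- In the *hybrid* setting, $\mathbf x_1$ follows the synthesis model and $\mathbf x_2$ the analysis model.

Aubel, Studer, Pope, and Bölcskei [1] gave one recovery guarantee for all three settings and proposed it as a basis for comparing them. At sparsity $k$, it requires three numbers to be $O(1/k)$: the coherence of each dictionary and their mutual coherence. Only the last measures how different the dictionaries are. The first two exclude the coherent dictionaries common in applications [3], and they are not needed for the *signals* $\mathbf x_\ell$ to be identifiable.

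Can they be dropped? In the analysis setting with Parseval frames, they can [4], [5]. In the synthesis setting, Hegde and Baraniuk [6] separate the constituents under a purely mutual condition, but their algorithm needs oracles that project onto the two signal models. Likewise, Davenport, Needell, and Wakin [7] recover a synthesis-sparse signal under the D-RIP alone, given near-optimal projections. Exact projection is NP-hard [8], and $\ell_1$-synthesis can fail in coherent dictionaries [9]. Neither fact excludes a different algorithm that exploits the mutual condition and never computes sparse coefficients.

*Contributions.* We exclude such algorithms under a standard complexity hypothesis, stated as (W) below. Let $\theta$ bound the correlation between $2k$-sparse signals of the two dictionaries, and let all analysis operators be Parseval frames. For $\theta<1$, exhaustive search separates $k$-sparse constituents exactly in all three settings. In polynomial time, the settings differ:

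| Setting | Attainable | Not attainable in the worst case, under (W) |
|---|---|---|
| Analysis | exact separation for $\theta<1/3$ | |
| Hybrid | relative error $2\theta$ | relative error $\theta/2$, for fixed $0<\theta<1/2$ |
| Synthesis | the trivial estimate $\mathbf y/2$ | any improvement on it, even as $\theta\to0$ |

The middle column rests on standard arguments. Our main contribution is the right column. Its proof yields two further results under (W): hardness of synthesis recovery under the D-RIP, and an inapproximability bound for sparse representations that is optimal in the exponent.

*Notation.* Boldface letters denote vectors and matrices, and $\|\mathbf s\|_0$ counts the nonzero entries of $\mathbf s$. We set $\Sigma_k(\mathbf D)=\{\mathbf D\mathbf s:\|\mathbf s\|_0\le k\}$. The orthogonal projection onto a subspace $\mathcal V$ is $\mathbf P_{\mathcal V}$, and $\mathbf 1$ is the all-ones vector. A *two-basis dictionary* is a $d\times2d$ matrix formed by concatenating two orthogonal matrices. An analysis operator is *Parseval* if $\boldsymbol\Psi^T\boldsymbol\Psi=\mathbf I$, and its dictionary is then $\boldsymbol\Psi^T$.

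## II. Recovery Guarantees and Their Limits

In a coherent dictionary, a sparse signal can be nearly orthogonal to all of its atoms. We therefore measure incoherence between signals.

**Definition 1 (Mutual coherence of order $K$, cf. [6]).**
$$
\theta_K(\mathbf D_1,\mathbf D_2)=\max\{|\langle\mathbf x_1,\mathbf x_2\rangle|:\ \mathbf x_\ell\in\Sigma_K(\mathbf D_\ell),\ \|\mathbf x_\ell\|_2\le1\}.
$$

For unit-norm columns, $\theta_1$ is the mutual coherence of [1]. For $\mathbf h_\ell\in\Sigma_{2k}(\mathbf D_\ell)$ we have
$$
\|\mathbf h_1+\mathbf h_2\|_2^2\ge(1-\theta_{2k})(\|\mathbf h_1\|_2^2+\|\mathbf h_2\|_2^2).
$$
Thus $k$-sparse constituents are uniquely and stably determined whenever $\theta_{2k}<1$.

**Definition 2 (D-RIP constant [3]).** The constant $\delta_K(\mathbf A,\mathbf D)$ is the least $\delta$ such that $\big|\|\mathbf A\mathbf x\|_2^2-\|\mathbf x\|_2^2\big|\le\delta\|\mathbf x\|_2^2$ for all $\mathbf x\in\Sigma_K(\mathbf D)$.

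**Hypothesis (W).** There is no bounded-error randomized algorithm that decides whether an $N$-vertex graph contains an $r$-clique in time $f(r)N^{C}$, with $f$ computable and $C$ independent of $r$.

This is the randomized form of $\mathrm{FPT}\neq\mathrm W[1]$. It follows from the randomized exponential time hypothesis [10].

An *efficient algorithm* for a task may be randomized, runs in time polynomial in the bit length of its rational input, and succeeds with probability at least $2/3$ on every admissible input of sufficiently large dimension $d$.

Our main result concerns the synthesis setting.

**Theorem 1.** *Assume (W). There is an absolute constant $C$ such that, for every $\varepsilon\in(0,1/2)$, the following task has no efficient algorithm. The input consists of two-basis dictionaries $\mathbf D_1,\mathbf D_2$ with*
$$
\theta_K(\mathbf D_1,\mathbf D_2)\le C\sqrt{\frac{K\log d}{d}}\qquad\text{for all }1\le K\le d^{1-\varepsilon},\tag{1}
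$$
*and a vector $\mathbf y=\mathbf x_1+\mathbf x_2$. Here $\mathbf x_1,\mathbf x_2$ are orthonormal, and $\mathbf x_\ell=\mathbf D_\ell\mathbf s_\ell$ with $\|\mathbf s_\ell\|_0\le d^\varepsilon$ and $\|\mathbf s_\ell\|_1\le d^3$. The output must satisfy*
$$
\|\hat{\mathbf x}_1-\mathbf x_1\|_2<\|\mathbf y/2-\mathbf x_1\|_2=1/\sqrt2 .
$$

The bound (1) is the one obeyed by two independent random orthonormal bases. For $K=1$, it is within a factor $O(\sqrt{\log d})$ of the smallest possible mutual coherence of two bases. So, under (W), the individual coherences cannot be removed from the synthesis guarantee of [1], whichever efficient decoder is used.

In the hybrid setting, incoherence gives approximate separation, but no more.

**Theorem 2.**

*(a) Let $\boldsymbol\Psi_2$ be Parseval, $\mathbf x_1\in\Sigma_k(\mathbf D_1)$, $\|\boldsymbol\Psi_2\mathbf x_2\|_0\le k$, and $\mathbf y=\mathbf x_1+\mathbf x_2$. Let $\hat{\mathbf c}$ retain the $k$ entries of $\boldsymbol\Psi_2\mathbf y$ of largest magnitude. Then $\hat{\mathbf x}_1=\mathbf y-\boldsymbol\Psi_2^T\hat{\mathbf c}$ satisfies*
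$$
\|\hat{\mathbf x}_1-\mathbf x_1\|_2\le2\,\theta_{2k}(\mathbf D_1,\boldsymbol\Psi_2^T)\,\|\mathbf x_1\|_2 .
$$

*(b) Assume (W) and fix $\varepsilon,\theta\in(0,1/2)$. No efficient algorithm attains $\|\hat{\mathbf x}_1-\mathbf x_1\|_2\le(\theta/2)\|\mathbf x_1\|_2$ from $(\mathbf D_1,\boldsymbol\Psi_2,\mathbf y)$. This holds even if $\mathbf D_1\in\mathbb Q^{d\times2d}$ has full rank, $\mathbf x_1\in\Sigma_{d^\varepsilon}(\mathbf D_1)$, $\boldsymbol\Psi_2$ is orthogonal, $\|\boldsymbol\Psi_2\mathbf x_2\|_0=1$, and $\theta_K(\mathbf D_1,\boldsymbol\Psi_2^T)\le\theta$ for $K=\lfloor d^{1-\varepsilon}\rfloor$.*

For comparison, we record the analysis guarantee in the same terms. It is a variant of results in [4], [5], and we claim no novelty for it.

**Proposition 3.** *Let $\boldsymbol\Psi_1,\boldsymbol\Psi_2$ be Parseval with $\theta_k(\boldsymbol\Psi_1^T,\boldsymbol\Psi_2^T)<1/3$. If $\|\boldsymbol\Psi_\ell\mathbf x_\ell\|_0\le k$ for $\ell=1,2$, then $(\mathbf x_1,\mathbf x_2)$ is the unique solution of $(\mathrm{PA})$.*

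Take $\boldsymbol\Psi_\ell=\mathbf D_\ell^T/\sqrt2$ with the dictionaries of Theorem 1. For large $d$, a linear program then separates all analysis-sparse constituents up to sparsity $d^{1-\varepsilon}$. For the same frames, the synthesis problem is intractable under (W) at sparsity $d^\varepsilon$.

The obstruction also arises for a single dictionary.

**Theorem 4.** *Assume (W) and fix $\varepsilon\in(0,1/2)$. The following task has no efficient algorithm. The input consists of a two-basis dictionary $\mathbf D$, a matrix $\mathbf A\in\mathbb Q^{(d-1)\times d}$ with $\delta_K(\mathbf A,\mathbf D)\le12\sqrt{K/d}$ for all $1\le K\le d^{1-\varepsilon}$, and $\mathbf y=\mathbf A\mathbf x$ for a unit vector $\mathbf x\in\Sigma_{d^\varepsilon}(\mathbf D)$. The output must satisfy $\|\hat{\mathbf x}-\mathbf x\|_2<1/\sqrt2$.*

Here $\mathbf x$ is a sum of two signals, each sparse in an orthonormal basis. Candès *et al.* [3, Sec. 4.1] proposed "split-analysis" for such sums and hoped for an analogue of their D-RIP theorem. Under (W), no efficient method has a guarantee of that kind based only on the D-RIP for the concatenated dictionary.

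## III. Sparse Approximation

The construction behind these theorems gives the following result directly.

**Theorem 5.** *Assume (W) and fix $\varepsilon\in(0,1/2)$ and $c\in(0,1)$. No efficient algorithm, given a two-basis dictionary $\mathbf D$ and $\mathbf y\in\Sigma_{d^\varepsilon}(\mathbf D)$, finds $\mathbf s$ with*
$$
\|\mathbf s\|_0\le d^{1-\varepsilon}\qquad\text{and}\qquad\|\mathbf y-\mathbf D\mathbf s\|_2\le c\,\|\mathbf y\|_2 .
$$

Since $d$ atoms always suffice, the exponent of this gap is optimal. The earlier factors known to us for real systems with $n$ columns are $n^{o(1)}$, typically $2^{\log^{1-\delta}n}$ under the assumption that NP has no quasi-polynomial algorithms [11]–[13]. Related results cover sparse vectors in subspaces [14] and constant factors in parameterized coding problems [15]. For binary codes, NP-hardness within a fixed polynomial factor was announced in [16]; that statement concerns equations modulo 2.

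Our reduction places a lossless expander of Kalev and Ta-Shma [17] on every axis-parallel line of a grid. The grid resembles the Hadamard encodings used in parameterized hardness [18]. The $\ell_1$ collision estimate follows [19], and the self-reduction in Lemma 9 is Selman's [20]. The new step is to let all lines share one additive hash of the unknown clique. Expansion then rules out every spurious solution up to nearly full size.

The hardness results have two limitations. They rest on (W), and we do not prove NP-hardness. They are also worst-case statements. In particular, they do not cover a Gaussian $\mathbf A$ independent of $\mathbf D$, or a dictionary rotated uniformly at random in all of $\mathbb R^d$.

All proofs are in the Appendix.

## Appendix: Proofs

We first prove Theorem 5, then derive the other hardness results from its construction, and finally prove the two positive statements.

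### A. Proof of Theorem 5

#### 1) Prerequisites

We need the expansion property of multiplicity codes. The lemma and the idea of its proof are from [17]. We give the proof for the parameters used here.

**Lemma 6 (Lossless expansion).** *Let $m,h$ be positive integers, and let $q\ge\Delta:=2m^2h$ be prime. Let $\mathcal A\subset\mathbb F_q[X]$ consist of polynomials of degree less than $2m$, with $q|\mathcal A|<h^m$. Then*
$$
\sum_{t\in\mathbb F_q}\big|\{f\bmod(X-t)^m:f\in\mathcal A\}\big|\ge(q-\Delta)|\mathcal A| .
$$

*Proof.* Assume $\mathcal A\ne\emptyset$. By Taylor's formula, $f\bmod(X-t)^m$ determines, and is determined by, the jet $J_tf=(f(t),f'(t),\dots,f^{(m-1)}(t))$.

There are fewer than $h^m$ jets $J_tf$ with $f\in\mathcal A$ and $t\in\mathbb F_q$. Hence some nonzero $R_0\in\mathbb F_q[Y_0,\dots,Y_{m-1}]$, of degree less than $h$ in each variable, vanishes on all of them. Write $R[f]=R(f,f',\dots,f^{(m-1)})\in\mathbb F_q[X]$. For $f\in\mathcal A$, the polynomial $R_0[f]$ has degree less than $\Delta$ and has $q$ roots, so it is zero.

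While $R_i$ is nonconstant, let $R_{i+1}$ be its partial derivative with respect to the variable of highest index occurring in it. All exponents are below $q$, so $R_{i+1}\neq0$. The sequence ends in a nonzero constant. For $f\in\mathcal A$, let $i(f)\ge1$ be the least $i$ with $R_i[f]\ne0$. Call $t$ *good* for $f$ if $R_{i(f)}[f](t)\ne0$. At least $q-\Delta$ points are good for each $f$.

Suppose that $t$ is good for both $f,\tilde f\in\mathcal A$ and that $J_tf=J_t\tilde f$. Both $i(f)$ and $i(\tilde f)$ then equal the least $i$ with $R_i(J_tf)\ne0$. Thus $R_{i-1}[f]=R_{i-1}[\tilde f]=0$. Let $Y_j$ be the highest variable in $R_{i-1}$. Differentiating $\nu\ge1$ times gives
$$
R_i[f]\,f^{(j+\nu)}+S_\nu(f,\dots,f^{(j+\nu-1)})=0,
$$
and the same identity holds for $\tilde f$ with the same polynomial $S_\nu$. Since $R_i[f](t)=R_i[\tilde f](t)\ne0$, induction on $\nu$ shows that all derivatives of $f$ and $\tilde f$ agree at $t$. Their degrees are below $q$, so $f=\tilde f$.

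For each $t$, the polynomials for which $t$ is good therefore have distinct remainders. Summing over $t$ proves the claim. ∎

#### 2) From cliques to a linear system

We work with $r$-partite graphs, $r\ge3$. A *clique* will mean $r$ pairwise adjacent vertices, one from each part. The general problem reduces to this case by taking $r$ copies of the vertex set. By adding isolated vertices, we may also assume that $N$ exceeds any given computable function of $r$. An algorithm running in time $N^{O(1)}$ on such graphs, with exponent independent of $r$, contradicts (W).

**Lemma 7 (Sparsity gap).** *Fix a rational $\gamma\in(0,1/2)$. Let $G$ be $r$-partite with $N\ge N_0(r,\gamma)$ vertices, where $N_0$ is a computable function. In time $N^{O_\gamma(1)}$, one can construct $\mathbf M\in\{0,\pm1\}^{2p\times p}$, where $p\ge N$ is a power of $4$ depending only on $N$ and $\gamma$, such that:*

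1. *If $G$ has a clique, then $\mathbf M\mathbf z=\mathbf 0$ for some nonzero $\mathbf z\in\{0,1\}^p$ with $\|\mathbf z\|_0\le p^\gamma$.*
2. *If $G$ has no clique, then $\|\mathbf M\mathbf z\|_1\ge\|\mathbf z\|_1$ for all $\mathbf z\in\mathbb R^p$ with $\|\mathbf z\|_0\le p^{1-\gamma}$.*

*Proof.* **Parameters.** Set
$$
U=\binom r2,\qquad L=\lceil4/\gamma\rceil,\qquad \Lambda=\lceil\log_2N\rceil^3,\qquad h=\Lambda^L .
$$
Choose a prime $q\in[\Lambda^{L+1},2\Lambda^{L+1}]$. Let $b$ be the least integer with $q^b\ge N^2$, and put $m=Lb$ and $\Delta=2m^2h$. Let $p$ be the power of $4$ in $[N^{2L+3},4N^{2L+3})$.

For fixed $r,\gamma$ and $N\to\infty$, we have
$$
m=O(\log N),\qquad q^U=N^{o(1)},\qquad q^m=N^{2L+o(1)},\qquad h^m=N^{2L^2/(L+1)+o(1)} .
$$
Also $p^{1-\gamma}\le N^{2L-4}$ for $N\ge4$, whereas $2L^2/(L+1)>2L-2$. So, beyond a computable threshold,
$$
(2U+1)\Delta\le q/2,\qquad q\,p^{1-\gamma}<h^m,\qquad Uq^{U-1}\le p^\gamma,\qquad U^2q^{U+m}N^2\le p .\tag{2}
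$$

**Construction.** Index the pairs of parts by $u\in\{1,\dots,U\}$, and let $\mathcal E_u$ be the set of edges between the two parts of $u$. For $u'\ne u$ and $c\in\mathcal E_u$, let $\pi_{uu'}(c)$ be the endpoint of $c$ in the part shared by $u$ and $u'$. If they share no part, let it be a fixed dummy symbol. Edges $c_u\in\mathcal E_u$, $u=1,\dots,U$, form a clique exactly when
$$
\pi_{uu'}(c_u)=\pi_{u'u}(c_{u'})\qquad\text{for all }u\ne u'.\tag{3}
$$

Identify the edges with distinct polynomials over $\mathbb F_q$ of degree less than $b$. Let $\mathcal P$ be the space of polynomials of degree less than $m$. For $t\in\mathbb F_q$, define
$$
g_t(c)=X^mc(X)\bmod(X-t)^m\ \in\mathcal P .
$$
For $\mathbf t\in\mathbb F_q^U$, let $\mathbf t_{-u}$ denote $\mathbf t$ with its $u$th entry omitted. The real vector $\mathbf z$ has one entry
$$
z(u,\mathbf t_{-u},e,c)\qquad\text{for each }u,\ \ \mathbf t_{-u}\in\mathbb F_q^{U-1},\ \ e\in\mathcal P,\ \ c\in\mathcal E_u .
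$$
For $\mathbf t\in\mathbb F_q^U$ and $a\in\mathcal P$, abbreviate
$$
z_{\mathbf t,a}(u,c)=z\big(u,\mathbf t_{-u},a-g_{t_u}(c),c\big).
$$
The entries of $\mathbf M\mathbf z$ are the real numbers
$$
\sum_{c\in\mathcal E_u:\ \pi_{uu'}(c)=w}z_{\mathbf t,a}(u,c)\ -\sum_{c\in\mathcal E_{u'}:\ \pi_{u'u}(c)=w}z_{\mathbf t,a}(u',c).\tag{4}
$$
There is one entry for each $\mathbf t$, each $a$, each pair $u<u'$, and each possible value $w$.

By (2), there are at most $p$ rows and at most $p$ columns. Taking a direct sum with an identity matrix and appending zero rows gives size $2p\times p$. This preserves both claims, so we argue with the unpadded matrix. The construction takes time polynomial in $p$.

**The case with a clique.** Let $(c_u)$ be the edges of a clique. For every $(u,\mathbf t_{-u})$, set
$$
z\Big(u,\ \mathbf t_{-u},\ \sum_{u'\ne u}g_{t_{u'}}(c_{u'}),\ c_u\Big)=1,
$$
and set all other entries to zero. Then $z_{\mathbf t,a}(u,c)=1$ exactly when $c=c_u$ and $a=\sum_{u'}g_{t_{u'}}(c_{u'})$. The latter condition does not depend on $u$. By (3), every expression (4) vanishes. Moreover, $\|\mathbf z\|_0=Uq^{U-1}\le p^\gamma$.

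**The case without a clique.** Let $\|\mathbf z\|_0\le p^{1-\gamma}$, and first fix $(\mathbf t,a)$. Let $c_u$ maximize $|z_{\mathbf t,a}(u,c)|$ over $c\in\mathcal E_u$, and call the maximum $\lambda_u$. Put $\lambda_u=0$ if $\mathcal E_u$ is empty. Define
$$
\rho_{\mathbf t,a}=\sum_{u,c}|z_{\mathbf t,a}(u,c)|-\sum_u\lambda_u .
$$
Let $\nu_{\mathbf t,a}$ be the sum of the absolute values of the expressions (4) belonging to $(\mathbf t,a)$. Summing (4) over $w$ and using the triangle inequality gives
$$
\lambda_u\le\lambda_{u'}+\rho_{\mathbf t,a}+\nu_{\mathbf t,a}\qquad\text{for all }u,u'.\tag{5}
$$

We claim that $\lambda_{u'}\le\rho_{\mathbf t,a}+\nu_{\mathbf t,a}$ for some $u'$. This is clear if some edge set is empty. Otherwise, the edges $(c_u)$ violate (3) for some pair $u',u''$. Consider (4) for this pair and $w=\pi_{u'u''}(c_{u'})$. It contains the term of $c_{u'}$ but not that of $c_{u''}$. All its other terms are counted in $\rho_{\mathbf t,a}$, which proves the claim.

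Together with (5), this gives $\lambda_u\le2(\rho_{\mathbf t,a}+\nu_{\mathbf t,a})$ for every $u$. Each entry of $\mathbf z$ appears as $z_{\mathbf t,a}(u,c)$ for exactly $q$ pairs $(\mathbf t,a)$, one for each value of $t_u$. Summing over $(\mathbf t,a)$ yields
$$
q\|\mathbf z\|_1\le(2U+1)\sum_{\mathbf t,a}\rho_{\mathbf t,a}+2U\|\mathbf M\mathbf z\|_1 .\tag{6}
$$

To bound the sum on the right, fix a block $(u,\mathbf t_{-u})$. For $\xi>0$, let
$$
\mathcal A_\xi=\{e+X^mc:\ |z(u,\mathbf t_{-u},e,c)|>\xi\}.
$$
The map $(e,c)\mapsto e+X^mc$ is injective, its values have degree less than $2m$, and
$$
(e+X^mc)\bmod(X-t_u)^m=e+g_{t_u}(c).
$$
For a finite list of nonnegative numbers, the sum minus the maximum equals $\int_0^\infty(n_\xi-1)_+\,d\xi$, where $n_\xi$ counts the numbers exceeding $\xi$. The block's contribution to $\sum\rho_{\mathbf t,a}$ is therefore
$$
\int_0^\infty\sum_{t_u\in\mathbb F_q}\Big(|\mathcal A_\xi|-\big|\{f\bmod(X-t_u)^m:f\in\mathcal A_\xi\}\big|\Big)\,d\xi\ \le\ \Delta\int_0^\infty|\mathcal A_\xi|\,d\xi .
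$$
The inequality is Lemma 6, which applies by (2). The last integral is the $\ell_1$-norm of the block. Hence $\sum\rho_{\mathbf t,a}\le\Delta\|\mathbf z\|_1$. Inserting this into (6) and using (2), we obtain
$$
\|\mathbf M\mathbf z\|_1\ge\frac q{4U}\|\mathbf z\|_1\ge\|\mathbf z\|_1 .\qquad∎
$$

#### 3) From the linear system to two bases

**Lemma 8.** *In the setting of Lemma 7, with $N$ large, one can construct in time $N^{O_\gamma(1)}$ an orthogonal matrix $\mathbf O\in\mathbb Q^{2p\times2p}$ and a unit vector $\mathbf v\in\mathbb Q^{2p}$ such that:*

1. *If $G$ has a clique, then $\mathbf v=[\mathbf I\ \ \mathbf O]\,\mathbf s$ with $\|\mathbf s\|_0\le2p^\gamma$ and $\|\mathbf s\|_1\le4p^3$.*
2. *If $G$ has no clique, then $|\langle\mathbf v,\mathbf x\rangle|\le3\sqrt{K/p}\,\|\mathbf x\|_2$ for all $1\le K\le p^{1-\gamma}$ and $\mathbf x\in\Sigma_K([\mathbf I\ \ \mathbf O])$.*

*Proof.* Let $\mathcal V=\ker\mathbf M\oplus\operatorname{span}(\mathbf 1)\subset\mathbb R^p\oplus\mathbb R^p$. Set $\mathbf j=\mathbf P_{\ker\mathbf M}\mathbf 1$ and $\eta=1/(4p^3)$, and define
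$$
\mathbf v=\frac1{1+\eta^2\|\mathbf j\|_2^2}\Big(2\eta\,\mathbf j,\ \ (1-\eta^2\|\mathbf j\|_2^2)\frac{\mathbf 1}{\sqrt p}\Big).
$$
This is a unit vector in $\mathcal V$. It is rational because $p$ is a power of $4$. Put $\mathcal V_0=\mathcal V\cap\mathbf v^\perp$ and $\mathbf O=2\mathbf P_{\mathcal V_0}-\mathbf I$. All these objects can be computed exactly by Gaussian elimination.

For claim 1, take $\mathbf z$ from Lemma 7 and let $\bar{\mathbf z}=(\mathbf z,\mathbf 0)\in\mathcal V$. Since $\langle\mathbf j,\mathbf z\rangle=\langle\mathbf 1,\mathbf z\rangle=\|\mathbf z\|_1$ and $\eta\|\mathbf j\|_2\le1$, we have
$$
\bar{\mathbf z}-\mathbf O\bar{\mathbf z}=2\langle\mathbf v,\bar{\mathbf z}\rangle\mathbf v,\qquad\langle\mathbf v,\bar{\mathbf z}\rangle\ge\eta\|\mathbf z\|_1>0 .
$$
Dividing by $2\langle\mathbf v,\bar{\mathbf z}\rangle$ represents $\mathbf v$ with $2\|\mathbf z\|_0$ coefficients, of $\ell_1$-norm at most $1/\eta$.

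For claim 2, write $\mathbf x=\mathbf s+\mathbf O\mathbf s'$ with $\|\mathbf s\|_0+\|\mathbf s'\|_0\le K$. The $K$-sparse vector $\mathbf w=\mathbf s-\mathbf s'=(\mathbf w_1,\mathbf w_2)$ has the same projection onto $\mathcal V_0^\perp$ as $\mathbf x$. This subspace contains both $\mathbf v$ and $\mathcal V^\perp$. Hence
$$
\langle\mathbf v,\mathbf x\rangle=\langle\mathbf v,\mathbf w\rangle,\qquad\|\mathbf x\|_2\ge\operatorname{dist}(\mathbf w,\mathcal V).
$$
The operator norm of $\mathbf M$ is at most $\sqrt2\,p$. Lemma 7 therefore gives
$$
\operatorname{dist}(\mathbf w_1,\ker\mathbf M)\ge\frac{\|\mathbf M\mathbf w_1\|_1}{\sqrt{2p}\cdot\sqrt2\,p}\ge\frac{\|\mathbf w_1\|_2}{2p^{3/2}} .
$$
By Cauchy–Schwarz, $\operatorname{dist}(\mathbf w_2,\operatorname{span}\mathbf 1)\ge\sqrt{1-K/p}\,\|\mathbf w_2\|_2\ge\|\mathbf w_2\|_2/2$ for large $p$. Consequently,
$$
|\langle\mathbf v,\mathbf w\rangle|\le2\eta\sqrt p\,\|\mathbf w_1\|_2+\sqrt{K/p}\,\|\mathbf w_2\|_2\le\big(1/p+2\sqrt{K/p}\big)\|\mathbf x\|_2 ,
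$$
which proves the claim. ∎

#### 4) Conclusion

From now on, fix a rational $\gamma\in(0,\varepsilon)$. For $d\in\{2p,4p\}$ and large $N$, we have $2p^\gamma\le d^\varepsilon$ and $d^{1-\varepsilon}\le p^{1-\gamma}$.

Suppose that the algorithm excluded by Theorem 5 exists. Increasing $c$, we may take it to be rational. Run the algorithm, stopped at its time bound, on $\mathbf D=[\mathbf I\ \ \mathbf O]$ and $\mathbf y=\mathbf v$. Accept if the output has the required sparsity and residual.

If $G$ has a clique, we accept with probability at least $2/3$. If not, Lemma 8 shows that every $d^{1-\varepsilon}$-sparse $\mathbf s$ satisfies
$$
\|\mathbf v-\mathbf D\mathbf s\|_2^2\ge1-9p^{-\gamma}>c^2
$$
for large $N$, so we reject. This contradicts (W). ∎

### B. Proofs of Theorems 1, 2(b), and 4

#### 1) Prerequisites

A separation algorithm returns signals without coefficients, so we cannot verify its output as we did above. Instead, we make it choose between two graphs.

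**Lemma 9 (Selection, after [20]).** *Assume (W). Consider pairs $G_+,G_-$ of $r$-partite graphs on $N$ vertices, with $N$ above a computable threshold depending on $r$, such that exactly one graph has a clique. No randomized algorithm identifies that graph with probability at least $0.6$ in time $N^{O(1)}$, with exponent independent of $r$.*

*Proof.* Suppose such an algorithm exists. Stop it at its time bound, read invalid answers as $+$, and amplify its success probability to $1-N^{-2}$ by majority vote.

Given $G$, choose a part with at least two nonisolated vertices, and let $w$ be one of them. Form $G_+$ by deleting the edges at $w$. Form $G_-$ by deleting the edges at all other vertices of that part. Replace $G$ by the graph that the algorithm selects.

If $G$ has a clique, so does at least one of $G_\pm$. If both do, either answer is harmless. If exactly one does, it is selected with probability at least $1-N^{-2}$. No step creates a clique. After at most $N$ steps, each part has at most one nonisolated vertex, and we test for a clique directly. This contradicts (W). ∎

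**Lemma 10 (Random rotation).** *Let $\mathcal F\subset\mathbb R^d$, with $d$ large, be the orthogonal complement of one or two given rational orthonormal vectors. Let $\mathbf B_1,\mathb{}\mathbf B_2$ have $d$ rows and at most $2d$ columns. One can sample in polynomial time a rational orthogonal map $\mathbf Q$ of $\mathcal F$ such that, with probability at least $0.99$,*
$$
|\langle\mathbf P_{\mathcal F}\mathbf x,\mathbf Q\mathbf P_{\mathcal F}\mathbf x'\rangle|\le C_0\sqrt{K\log d/d}\ \|\mathbf x\|_2\|\mathbf x'\|_2
$$
*for all $K\ge1$, $\mathbf x\in\Sigma_K(\mathbf B_1)$, and $\mathbf x'\in\Sigma_K(\mathbf B_2)$. Here $C_0$ is absolute.*

*Proof.* First let $\mathbf Q$ be Haar distributed. For fixed unit vectors $\mathbf a,\mathbf b\in\mathcal F$, the spherical cap bound [21] gives
$$
\Pr\{|\langle\mathbf a,\mathbf Q\mathbf b\rangle|>\xi\}\le2e^{-(d-2)\xi^2/2}.
$$
Each set $\mathbf P_{\mathcal F}\Sigma_K(\mathbf B_\ell)$ is a union of at most $(2d)^K$ subspaces of dimension at most $K$. Each of their unit spheres has a $1/4$-net of size at most $9^K$. The supremum of a bilinear form over two spheres is at most twice its maximum modulus over the nets. The supremum in question thus exceeds $2\xi$ with probability at most
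$$
2(18d)^{2K}e^{-(d-2)\xi^2/2}.
$$
For $\xi$ a large constant multiple of $\sqrt{K\log d/d}$, this is at most $d^{-2K}$. Now sum over $K$.

It remains to make $\mathbf Q$ rational. Rational Householder reflections take the given vectors to coordinate vectors, so $\mathcal F$ has a rational orthonormal basis. In this basis, a Haar matrix is a product of a diagonal sign matrix and at most $d$ Householder reflections generated from Gaussian vectors [22]. Sample their unit normals to accuracy $d^{-3}$, allowing failure probability $10^{-3}$, and reflect exactly in the resulting rational vectors. The product is rational and orthogonal, and it is within $1/d$ of the Haar matrix in operator norm. This error is absorbed in $C_0$. ∎

#### 2) The common construction

Let $G_+,G_-$ be as in Lemma 9, and let $\sigma\in\{+,-\}$ denote the graph with a clique. Lemma 8 gives $(\mathbf O_\pm,\mathbf v_\pm)$. Set $d=4p$ and
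$$
\mathbf D=[\,\mathbf I_d\ \ \ \mathbf O_+\oplus\mathbf O_-\,].
$$
Regard $\mathbf v_+$ and $\mathbf v_-$ as orthonormal vectors in $\mathbb R^d$, supported on their respective blocks. Write $\alpha_\pm(\mathbf x)=\langle\mathbf v_\pm,\mathbf x\rangle$, and let $\mathbf x^\perp$ be the component of $\mathbf x$ orthogonal to both. Lemma 8, applied in each block, gives
$$
\mathbf v_\sigma=\mathbf D\mathbf s\quad\text{with}\quad\|\mathbf s\|_0\le d^\varepsilon,\quad\|\mathbf s\|_1\le d^3,\tag{7}
$$
and
$$
|\alpha_{-\sigma}(\mathbf x)|\le6\sqrt{K/d}\,\|\mathbf x\|_2\qquad\text{for }\mathbf x\in\Sigma_K(\mathbf D),\ 1\le K\le d^{1-\varepsilon}.\tag{8}
$$

For each theorem, we construct an input without knowing $\sigma$. It is admissible with probability at least $0.99$, and any successful output reveals $\sigma$. Since $0.99\cdot2/3>0.6$, an efficient algorithm would contradict Lemma 9.

#### 3) Proof of Theorem 1

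Apply Lemma 10 with $\mathcal F=\{\mathbf v_+,\mathbf v_-\}^\perp$ and $\mathbf B_1=\mathbf B_2=\mathbf D$. Extend $\mathbf Q$ to $\mathbb R^d$ by $\mathbf Q\mathbf v_\pm=\mathbf v_\mp$. The input is
$$
\mathbf D_1=\mathbf D,\qquad\mathbf D_2=\mathbf Q\mathbf D,\qquad\mathbf y=\mathbf v_++\mathbf v_- .
$$
Both dictionaries are two-basis dictionaries. For unit vectors $\mathbf x,\mathbf x'\in\Sigma_K(\mathbf D)$,
$$
\langle\mathbf x,\mathbf Q\mathbf x'\rangle=\alpha_+(\mathbf x)\alpha_-(\mathbf x')+\alpha_-(\mathbf x)\alpha_+(\mathbf x')+\langle\mathbf x^\perp,\mathbf Q(\mathbf x')^\perp\rangle .
$$
Each of the first two terms contains a factor bounded by (8). Lemma 10 bounds the third. Thus (1) holds with $C=C_0+12$.

By (7), the constituents $\mathbf x_1=\mathbf v_\sigma=\mathbf D_1\mathbf s$ and $\mathbf x_2=\mathbf v_{-\sigma}=\mathbf D_2\mathbf s$ are admissible. Since $\|\mathbf v_+-\mathbf v_-\|_2=\sqrt2$, an estimate of $\mathbf x_1$ with error below $1/\sqrt2$ is strictly closer to $\mathbf v_\sigma$ than to $\mathbf v_{-\sigma}$. It therefore reveals $\sigma$. ∎

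#### 4) Proof of Theorem 4

For rational $\tau\ge0$, define
$$
\mathbf T_\tau\mathbf x=\big(\alpha_+(\mathbf x)+\alpha_-(\mathbf x)\big)\mathbf v_++\tau\big(\alpha_+(\mathbf x)-\alpha_-(\mathbf x)\big)\mathbf v_-+\mathbf x^\perp .
$$
By (8), every $\mathbf x\in\Sigma_K(\mathbf D)$ with $1\le K\le d^{1-\varepsilon}$ satisfies
$$
\big|\|\mathbf T_0\mathbf x\|_2^2-\|\mathbf x\|_2^2\big|=2|\alpha_+(\mathbf x)\alpha_-(\mathbf x)|\le12\sqrt{K/d}\,\|\mathbf x\|_2^2 .\tag{9}
$$
The range of $\mathbf T_0$ is $\mathbf v_-^\perp$. Expressing it in a rational orthonormal basis of this hyperplane gives $\mathbf A\in\mathbb Q^{(d-1)\times d}$ with the required D-RIP constants.

Take $\mathbf y=\mathbf A\mathbf v_+=\mathbf A\mathbf v_-$. The signal is $\mathbf x=\mathbf v_\sigma$, and an estimate with error below $1/\sqrt2$ reveals $\sigma$. ∎

#### 5) Proof of Theorem 2(b)

Fix a rational $\tau\in(0.6\,\theta,\,0.9\,\theta)$, and put $\mathbf D_1=\mathbf T_\tau\mathbf D$. This dictionary has full rank. Let $\mathbf B$ be a rational orthogonal matrix with first column $\mathbf v_-$. Apply Lemma 10 to $\mathbf D_1$ and $\mathbf B$ with $\mathcal F=\mathbf v_-^\perp$. Extend $\mathbf Q$ by $\mathbf Q\mathbf v_-=\mathbf v_-$, and set $\boldsymbol\Psi_2=(\mathbf Q\mathbf B)^T$.

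Let $K=\lfloor d^{1-\varepsilon}\rfloor$ and $\mathbf x\in\Sigma_K(\mathbf D)$. By (9), uniformly in $\mathbf x$,
$$
|\langle\mathbf v_-,\mathbf T_\tau\mathbf x\rangle|\le\tau(1+o(1))\|\mathbf x\|_2,\qquad\|\mathbf T_\tau\mathbf x\|_2\ge\|\mathbf T_0\mathbf x\|_2\ge(1-o(1))\|\mathbf x\|_2 .
$$
Splitting inner products along $\mathbf v_-$ and $\mathcal F$, and using Lemma 10, we obtain $\theta_K(\mathbf D_1,\boldsymbol\Psi_2^T)\le\tau+o(1)\le\theta$ for large $d$.

Take $\mathbf y=\mathbf v_+$. Its admissible constituents are
$$
\mathbf x_1=\mathbf T_\tau\mathbf v_\sigma=\mathbf v_++\sigma\tau\mathbf v_-,\qquad\mathbf x_2=-\sigma\tau\mathbf v_- .
$$
The two candidates for $\mathbf x_1$ are at distance $2\tau$. The permitted error is $(\theta/2)\sqrt{1+\tau^2}<0.55\,\theta<\tau$. A successful estimate therefore reveals $\sigma$. ∎

### C. Proofs of Theorem 2(a) and Proposition 3

#### 1) Proof of Theorem 2(a)

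Put $\mathbf c=\boldsymbol\Psi_2\mathbf x_2$. Let $\mathbf w$ agree with $\boldsymbol\Psi_2\mathbf x_1$ on $\operatorname{supp}\mathbf c\cup\operatorname{supp}\hat{\mathbf c}$ and vanish elsewhere. Then $\hat{\mathbf c}$ is a best $k$-term approximation of $\mathbf c+\mathbf w$, so $\|\hat{\mathbf c}-\mathbf c\|_2\le2\|\mathbf w\|_2$. Since $\mathbf w$ is $2k$-sparse and $\boldsymbol\Psi_2^T$ is a contraction,
$$
\|\mathbf w\|_2^2=\langle\mathbf x_1,\boldsymbol\Psi_2^T\mathbf w\rangle\le\theta_{2k}\|\mathbf x_1\|_2\|\mathbf w\|_2 .
$$
The claim follows from $\hat{\mathbf x}_1-\mathbf x_1=\boldsymbol\Psi_2^T(\mathbf c-\hat{\mathbf c})$. ∎

#### 2) Proof of Proposition 3

Any other feasible pair has the form $(\mathbf x_1+\mathbf h,\mathbf x_2-\mathbf h)$ with $\mathbf h\ne\mathbf 0$. Let $\mathbf c_\ell=\boldsymbol\Psi_\ell\mathbf h$, and let $a_\ell$ be the $\ell_2$-norm of the $k$ largest entries of $\mathbf c_\ell$.

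We have $\mathbf c_1=\boldsymbol\Psi_1\boldsymbol\Psi_2^T\mathbf c_2$. Every submatrix of $\boldsymbol\Psi_1\boldsymbol\Psi_2^T$ with at most $k$ rows and $k$ columns has norm at most $\theta_k$. Splitting $\mathbf c_2$ into blocks of $k$ entries in order of decreasing magnitude gives
$$
a_1\le\theta_k\big(a_2+\|\mathbf c_2\|_1/\sqrt k\big).
$$
Adding the symmetric inequality yields
$$
\sqrt k\,(a_1+a_2)\le\frac{\theta_k}{1-\theta_k}\big(\|\mathbf c_1\|_1+\|\mathbf c_2\|_1\big)<\frac12\big(\|\mathbf c_1\|_1+\|\mathbf c_2\|_1\big).
$$
Thus less than half of the $\ell_1$-mass of $(\mathbf c_1,\mathbf c_2)$ lies on the support of $(\boldsymbol\Psi_1\mathbf x_1,\boldsymbol\Psi_2\mathbf x_2)$. By the triangle inequality, the objective of (PA) is strictly larger at the perturbed pair. ∎
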